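# Information Capacity of Q-state Associative Memories to Within o(1) Bits, for Every Fixed Q ≥ 21

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jagota, Narasimhan and Regan showed that two binary weights memories for $Q$-state vectors of length $n$ have information capacity between $(Q-1)^2\binom n2$ and $Q^2\binom n2$. Their lower bound reserves a *wildcard* state, compatible with everything, in each position. We ask whether a typical instance is built this way. For every fixed $Q\ge21$ we determine the capacity to within $o(1)$ bits as $n\to\infty$. It equals
$$(Q-1)^2\tbinom n2+n\log_2Q+\left(\tfrac18+o(1)\right)\log_2^2n .$$
For these $Q$, almost every instance has a wildcard in all but about $\frac14\log_2n$ positions, and each remaining position is governed by a majority of three states. The same formula counts the solution sets of binary constraint networks over a domain of size $Q$. It contrasts with the case $Q=2$, where almost every instance is known to have wildcards everywhere. For $3\le Q\le20$ we prove the same expression as a lower bound, and an upper bound within three bits of it per pair of positions.

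Key words: Information Capacity, Associative Memories, Graph Counting, Constraint Networks, Intersecting Families.

## 1 Introduction

The following measure is due to Abu-Mostafa and St. Jacques [1]. We use the fixed-point form adopted by Jagota, Narasimhan and Regan [9]. All logarithms are to base 2.

**Definition 1** *If the instances of a memory model have $N$ different collections of fixed points, its* information capacity *(IC) is $\log N$.*

In [9] this measure is applied to $Q$-state versions of the Inverted Neural Network (INN) and the Willshaw Model (WM). Each has $Q^2\binom n2$ modifiable weights, or groups of weights, but not every setting of them can be reached by storing vectors. Lemma 6 of [9] exhibits $2^{(Q-1)^2\binom n2}$ reachable settings. In these, state 0 of each position is compatible with every state of every other position. We call such a state a *wildcard*.

Wildcards waste $2Q-1$ bits per pair of positions, and they look like a device of the proof. We ask whether they are in fact forced: *does a uniformly random instance of the memory have wildcards?*

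**Relationship to Other Counting Problems.** The instances of either model correspond to the subsets of $\{1,\dots,Q\}^n$ that can be defined by constraints on pairs of coordinates. These are described by Montanari's *minimal networks* [12].

For $Q=2$ such subsets are the 2-SAT functions. Bollobás, Brightwell and Leader [4] showed that there are $2^{(1+o(1))n^2/2}$ of them. Allen [2], and later Ilinca and Kahn [8], sharpened this to $(1+o(1))2^{\binom n2+n}$. Thus almost every 2-SAT function is *unate*, that is, has a wildcard in every position. The same conclusion has since been reached for $k$-SAT functions for every fixed $k$ [5, 3]. All these results concern Boolean variables. For $Q\ge3$ we know of no earlier improvement on the bounds of [9].

**Overview of Results.** For fixed $Q\ge21$ we find the number of instances up to a factor $1+o(1)$ (Theorem 2). The leading term in the lower bound of [9] is correct. The analogue of the unateness theorem is nevertheless false: a typical instance has about $\frac14\log n$ positions without a wildcard (Theorem 3). For $3\le Q\le20$ we do not determine the capacity, but we narrow the bounds and show that unateness fails there too (Theorem 4).

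The main step is an extremal inequality, Lemma 7, which is the only source of the restriction $Q\ge21$. The surrounding method is classical. We count through the regularity lemma as in [6, 4], and pass to an exact count by deleting a bounded piece and using induction, as in [10, 8].

Sections 3 to 5 state the results. The longer proofs are in Section 6.

## 2 The Associative Memory Models

Let $n\ge2$ and write $[n]=\{1,\dots,n\}$. The $Q$-state INN has a neuron $(i,a)$ for each position $i\in[n]$ and state $a\in[Q]$. The neurons of position $i$ form the *column* $V_i$. Thresholds are 0 and all weights start at $-1$. Storing $x\in[Q]^n$ sets the weight between $(i,x_i)$ and $(j,x_j)$ to 0 for all $i\ne j$. (The clique memory of Gripon and Berrou [7] records the same pairs.) An *instance* is the result of storing any collection of vectors, possibly empty.

The *compatibility graph* $G$ joins two neurons when their weight is 0. The fixed points are the maximal cliques of $G$ [9, Proposition 14].

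The $Q$-state WM has two copies of every column and threshold $2n-1$. Its weights start at 0. Storing $x$ sets to 1 the weights among the $2n$ copies of the neurons $(i,x_i)$.

Call a graph on $[n]\times[Q]$ *closed* if no edge lies inside a column and every edge lies in an $n$-clique. Let $N(n)$ be the number of closed graphs. Deleting columns from a closed graph leaves a closed graph.

**Fact 1** *Both models have IC equal to $\log N(n)$. Also, $N(n)$ is the number of subsets of $[Q]^n$ definable by constraints on pairs of coordinates.*

**Proof:** The compatibility graphs are the unions of $n$-cliques, that is, the closed graphs. A closed graph is determined by its $n$-cliques, and these are the INN fixed points of size $n$. The WM instance is determined by the same graph, and its fixed points of size $2n$ are the doubled $n$-cliques. Finally, the solutions of a system of pair constraints are the $n$-cliques of a graph. Removing the edges that lie in no $n$-clique makes that graph closed. ■

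## 3 Information Capacity of the Q-state Models

A family of subsets of a column is *intersecting* if any two members, equal or not, meet. It contains at most one set from each complementary pair, so it has at most $2^{Q-1}$ members. Call it *maximal* if it has exactly $2^{Q-1}$. A maximal family contains every set that meets all its members.

The *core* $C$ of a maximal family $\mathcal F$ is the union of its minimal members. Thus $A\in\mathcal F$ if and only if $A\cap C\in\mathcal F$. There are $Q$ maximal families with $|C|=1$: the *stars*, each consisting of all sets through one vertex. There are none with $|C|=2$. There are $\binom Q3$ with $|C|=3$: the *majorities*, each consisting of all sets that contain at least two of three given vertices.

A *profile* $\mathbf F=(\mathcal F_1,\dots,\mathcal F_n)$ assigns a maximal family to each column. Let $C_i$ be the core of $\mathcal F_i$ and let $s_i=|C_i|$. Write $\Gamma_i(y)$ for the set of neighbors of $y$ in $V_i$. Let $\mathcal G(\mathbf F)$ be the set of graphs, with no edge inside a column, such that

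- (a) $\Gamma_i(y)\in\mathcal F_i$ for every $i$ and every $y\notin V_i$;
- (b) $C_i$ is completely joined to $C_j$ whenever $i\neq j$.

The center of a star is a wildcard. The construction of [9] is the case in which every $\mathcal F_i$ is a star.

**Lemma 1** *Every graph in $\mathcal G(\mathbf F)$ is closed, and*
$$\log|\mathcal G(\mathbf F)|=(Q-1)^2\binom n2-\sum_{i<j}(s_i-1)(s_j-1).$$

**Proof:** By (a), the ends of an edge have a common neighbor in the core of every other column. By (b), these neighbors complete an $n$-clique.

Between $V_i$ and $V_j$, pairs of non-core vertices are unconstrained. A non-core vertex of $V_i$ has $2^{s_j-1}$ possible neighborhoods in $C_j$, and symmetrically. So this pair of columns carries
$$(Q-s_i)(Q-s_j)+(Q-s_i)(s_j-1)+(Q-s_j)(s_i-1)=(Q-1)^2-(s_i-1)(s_j-1)$$
bits, independently of the other pairs. ■

So a single majority column costs nothing, while each pair of them costs four bits. Define
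$$t_k=\binom nk\left(\frac{(Q-1)(Q-2)}6\right)^k4^{-k(k-1)},\qquad F(n)=Q^n\,2^{(Q-1)^2\binom n2}\sum_{k=0}^nt_k .$$

**Theorem 2** *For every fixed $Q\ge21$, $N(n)=(1+o(1))F(n)$ as $n\to\infty$. Hence both models have IC equal to $\log F(n)+o(1)$, where*
$$\log F(n)=(Q-1)^2\binom n2+n\log Q+\frac18\log^2n-\frac14\log n\log\log n+O(\log n).\tag{1}$$

## 4 The Structure of a Random Instance

**Theorem 3** *Fix $Q\ge21$ and a function $g(n)\to\infty$. With probability $1-o(1)$, a uniformly random instance of the $Q$-state INN has the following properties.*

1. *Its graph lies in $\mathcal G(\mathbf F)$ for exactly one profile $\mathbf F$, and $\mathbf F$ consists of stars and majorities.*
2. *The number of majorities is within $g(n)$ of $\frac14(\log n-\log\log n)$, and these columns contain no wildcard.*
3. *Some fixed point has fewer than $n$ active neurons.*

When every column has a wildcard, every fixed point is a complete $Q$-state vector [9, proof of Lemma 6]. Part 3 shows that the few majority columns destroy this property.

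## 5 Small and Growing Numbers of States

**Theorem 4** *For every fixed $Q\ge3$, expansion (1) holds and*
$$\log F(n)-o(1)\le\log N(n)\le\left(\frac{Q^3}{Q+2}+o(1)\right)\binom n2 .$$
*In particular, the fraction of instances with a wildcard in every column is at most $2^{-(1/8-o(1))\log^2n}$.*

Here $Q^3/(Q+2)<(Q-1)^2+3$, so the gap of $2Q-1$ bits per pair of positions in [9] shrinks to less than 3.

Theorem 2 does not extend to all growing $Q$. For $Q=n$, a case that arises in the recoding scheme of [9], only $O(\log^2n)$ bits per pair are lost.

**Proposition 5** *Let $s=\lceil8\log(Qn)\rceil$. If $s\le Q$, then $\log N(n)\ge(Q^2-s^2)\binom n2-1$.*

**Proof:** Mark $s$ vertices in each column and join all marked vertices in different columns. Choose the other edges between columns by fair coin flips. With probability at least $1-\frac12(Qn)^2n(3/4)^s\ge\frac12$, every two vertices have a common marked neighbor in each other column. The graph is then closed. ■

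## 6 Proofs

Throughout, $Q\ge3$ is fixed and implied constants may depend on $Q$. A *transversal* is a set with one vertex in each column.

We use the many-color regularity lemma [11], in the standard form that refines a given partition. Disjoint sets $I,I'$ are *$\varepsilon$-regular* if, for all $J\subseteq I$ and $J'\subseteq I'$ of relative size at least $\varepsilon$, the density of each color on $J\times J'$ is within $\varepsilon$ of its density on $I\times I'$.

**Fact 2** *For all $\varepsilon>0$, $r$ and $\ell$ there is $K_0$ with the following property. Let $n$ be large, let the pairs from $[n]$ be $r$-colored, and let $[n]$ be divided into $\ell$ parts. Then $[n]$ has a partition $I_0,I_1,\dots,I_K$ with $K\le K_0$ and $|I_0|\le\varepsilon n$, such that $I_1,\dots,I_K$ have equal size, each of them lies inside one part, and all but $\varepsilon K^2$ pairs of them are $\varepsilon$-regular.*

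### 6.1 Proofs of Section 3

Lemma 6 gives the lower bound. Lemmas 7 to 9 show that almost every closed graph looks random away from one transversal. The proof of Theorem 2 then shows that almost all such graphs have a profile.

Let $M(n)=\sum_{\mathbf F}|\mathcal G(\mathbf F)|$.

**Lemma 6** *Expansion (1) holds, $M(n)=(1+o(1))F(n)$, and $N(n)\ge(1-o(1))F(n)$.*

**Proof:** The ratio
$$\frac{t_{k+1}}{t_k}=\frac{(Q-1)(Q-2)}{6}\cdot\frac{n-k}{(k+1)16^k}$$
falls by a factor of at least 16 at each step. Let $k^*$ be the first $k$ at which it is at most 1. Then
$$k^*=\tfrac14(\log n-\log\log n)+O(1),\qquad t_{k^*\pm d}\le16^{-\binom d2}\,t_{k^*}.\tag{2}$$
Hence $\log\sum_kt_k=k^*\log n-k^*\log k^*-2(k^*)^2+O(k^*)$, which gives (1).

By Lemma 1, the profiles with $k$ majorities and $n-k$ stars contribute to $M(n)$ exactly the $k$th term of $F(n)$. Now consider all profiles with $k$ non-stars. For two non-star columns, $(s_i-1)(s_j-1)$ is at least 4, plus 2 for each of $s_i,s_j$ that exceeds 3. So these profiles contribute at most $(1+2^{2^Q}4^{1-k})^k$ times the $k$th term. This factor is bounded and tends to 1 as $k\to\infty$. By (2), $M(n)=(1+o(1))F(n)$.

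Say that $G\in\mathcal G(\mathbf F)$ *displays* $\mathbf F$ if, for every $i$, every member of $\mathcal F_i$ equals $\Gamma_i(y)$ for some $y\notin V_i$. Such a graph lies in no other class $\mathcal G(\mathbf F')$.

Suppose $\mathbf F$ has at least $n/2$ stars, and pick one non-core vertex $y$ in each star column other than $V_i$. In a random member of $\mathcal G(\mathbf F)$, their sets $\Gamma_i(y)$ are independent and uniform on $\mathcal F_i$. So all but a fraction $n2^Q(1-2^{1-Q})^{n/2-1}=o(1)$ of the members display $\mathbf F$. Summing over these profiles and using (2) gives $N(n)\ge(1-o(1))F(n)$. ■

**Templates.** Let $U=[K]\times[Q]$, with columns $U_i$. For $X\subseteq U$ write $X_i=X\cap U_i$ and $\|X\|=|X|/K$.

Suppose that for each ordered pair $(i,j)$ we have a nonempty set $\mathcal R_{ij}$ of 0/1 matrices indexed by $U_i\times U_j$. We require that $\mathcal R_{ji}$ consist of the transposes, and that $\mathcal R_{ii}$ contain only the all-ones matrix. A pair $(x,y)\in U_i\times U_j$ is *forced* if its entry is 1 in every matrix of $\mathcal R_{ij}$. It is *free* if its entry takes both values. For $y\in U_j$, let $\mathcal A_i(y)$ be the family of subsets of $U_i$ that occur as the support of row $y$ of a matrix in $\mathcal R_{ji}$.

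This system is a *$\tau$-template* if every free pair $(x,y)$ has a *base*. A base is a set $S\subseteq U$ that meets every column, has all its pairs forced, and satisfies
$$A\cap B\cap S_i\ne\emptyset\quad\text{for all }A\in\mathcal A_i(x),\ B\in\mathcal A_i(y)\tag{3}$$
for all but at most $\tau K$ indices $i$. A base plays the role of an $n$-clique through an edge.

Define the *deficit* of the template, and the *cost* of a vertex $y$ on a set $X$, by
$$D=\frac1{K^2}\sum_{i,j}\left(Q^2-\log|\mathcal R_{ij}|\right),\qquad c_X(y)=\frac1K\sum_i\Big(|X_i|-\log\big|\{A\cap X_i:A\in\mathcal A_i(y)\}\big|\Big).$$
Write $c(y)=c_U(y)$.

**Fact 3** *In a $\tau$-template the following hold.*

*(i) $0\le c_X(y)\le\|X\|$, and $c_{X\cup Y}(y)\ge c_X(y)+c_Y(y)$ for disjoint $X,Y$. In particular, $c_X(y)$ increases with $X$ and is at least $\|\{x\in X:(x,y)\text{ is not free}\}\|$.*

*(ii) Let $S$ be a base of $(x,y)$, and let $T$ be the union of $\varphi K$ of the sets $S_i$. Then $c_T(x)+c_T(y)\ge2\varphi-2\tau$.*

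*(iii) For every chain $\emptyset=W^0\subseteq W^1\subseteq\dots\subseteq W^m=U$,*
$$D\ge\frac1K\sum_{k=1}^m\ \sum_{y\in W^k\setminus W^{k-1}}\big(c_{W^{k-1}}(y)+c_{W^k}(y)\big).$$

**Proof:** (i) A subset of $X_i\cup Y_i$ is determined by its intersections with $X_i$ and $Y_i$.

(ii) Suppose (3) holds for $i$, and let $s=|S_i|$. The traces of $\mathcal A_i(x)$ on $S_i$ include no complement of a trace of $\mathcal A_i(y)$. So the two numbers of traces have sum at most $2^s$, and hence product at most $2^{2s-2}$.

(iii) Let $k(y)$ be the least $k$ with $y\in W^k$. Cut a matrix of $\mathcal R_{ij}$ into its rows $y$, restricted to $W^{k(y)}$, and its columns $x$, restricted to $W^{k(x)-1}$. These pieces partition the $Q^2$ entries. So $|\mathcal R_{ij}|$ is at most the product of the numbers of possibilities for the pieces. Take logarithms and sum over $i,j$. ■

We call the summand in (iii) the *contribution* of $y$.

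**Lemma 7** *Let $Q\ge21$ and $0<\tau<1$. Every $\tau$-template with $D\le2Q-1+\tau$ has a transversal $P$ such that all but $O(\sqrt\tau)K^2$ ordered pairs of vertices outside $P$ are free.*

**Proof:** We build a chain that starts with a base and in which nearly every other vertex contributes at least 2.

Let $u$ minimize $c(u)$, and put $\delta=c(u)$. The chain $\emptyset\subseteq U$ gives $D\ge Q\delta$, so $\delta<2$. By Fact 3(i), some pairs $(u,y)$ are free. Fix a base $S^y$ for each of them. Among these bases let $S$ maximize $c_S(u)$, and put
$$\sigma=\|S\|\ge1,\qquad\alpha=c_S(u),\qquad\Delta=\delta-\alpha\in[0,2).$$

**Claim 1:** There is $W\supseteq S$ with $\|W\setminus S\|\le2.41\Delta$ such that:

- $(u,y)$ is free for every $y\notin W$;
- no two-element subset of $U_i\setminus W$ meets every member of $\mathcal A_i(u)$, for any $i$.

*Proof:* Start with $Y=U\setminus S$, for which $c_Y(u)\le\Delta$. We remove vertices from $Y$ until $W=U\setminus Y$ has both properties. If $y\in Y$ and $(u,y)$ is not free, removing $y$ lowers $Kc_Y(u)$ by 1.

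Suppose $\{p,p'\}\subseteq Y_i$ meets every member of $\mathcal A_i(u)$. Let $\mathcal B$ be the family of traces of $\mathcal A_i(u)$ on $Y_i$. Let $e_p$ count the pairs of sets in $\mathcal B$ that differ only at $p$, and assume $e_p\le e_{p'}$. In such a pair, one set contains both $p$ and $p'$, and the other contains only $p'$ of the two. The symmetric statement holds for $p'$.

So $\mathcal B$ has at least $e_p$ sets of each of three kinds, and $e_p\le|\mathcal B|/3$. Removing $p$ leaves $|\mathcal B|-e_p\ge\frac23|\mathcal B|$ traces. It therefore lowers $Kc_Y(u)$ by at least $\log\frac43>1/2.41$. Since costs are nonnegative, there are at most $2.41\Delta K$ removals. ■

For a free pair $(u,y)$, let $\theta_y$ be the fraction of indices $i$ with $S^y_i\not\subseteq W$. Apply Fact 3(ii) to the other indices. Since $c_{S^y}(u)\le\alpha$, we get
$$c_W(y)\ge2-2\theta_y-\alpha-2\tau.\tag{4}$$
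We also have
$$\|S^y\|+\|S^y\cap W\|\ge2+\theta_y-2\tau.\tag{5}$$
To see this, note that $|S^y_i|+|S^y_i\cap W|$ is always at least 1, and is at least 2 when $S^y_i\subseteq W$. Suppose that $S^y_i\not\subseteq W$ and that (3) holds for $i$. Then $S^y_i$ meets every member of $\mathcal A_i(u)$. By Claim 1 it is not a singleton, and if it has two elements then one lies in $W$. So in this case the sum is at least 3, and (5) follows.

Call $S^y$ *large* if $\theta_y\ge\Delta/3$. Let $W'$ be the union of $W$ and all large bases, and consider the chain $\emptyset\subseteq S\subseteq W\subseteq W'\subseteq U$.

**Claim 2:** Every vertex outside $W$ contributes at least $2+\Delta/3-2\tau$. If it lies in a large base $S^y$, it contributes at least $2+\theta_y-2\tau$.

*Proof:* A vertex $x\in W'\setminus W$ lies in a large base $S^y$, and forms a forced pair with each vertex of that base. So $c_W(x)+c_{W'}(x)\ge\|S^y\cap W\|+\|S^y\|$, and (5) applies.

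Now let $y\notin W'$, so that $(u,y)$ is free. If $S^y$ is large, then $S^y\subseteq W'$, and Fact 3(ii) gives $c_{W'}(y)\ge2-\alpha-2\tau$. Otherwise (4) gives $c_{W'}(y)\ge2-2\Delta/3-\alpha-2\tau$. In both cases, add $c(y)\ge\delta=\alpha+\Delta$. ■

Each vertex of $S$ contributes $\sigma$. With $\xi=\|W\setminus S\|$, we obtain
$$\begin{aligned}D+2Q\tau&\ge\sigma^2+(Q-\sigma-\xi)(2+\Delta/3)\\&=2Q-1+(\sigma-1)^2-\frac{(\sigma-1)\Delta}3+\frac{(Q-1-\xi)\Delta}3-2\xi .\end{aligned}$$
Now $\xi\le2.41\Delta\le4.82$ and $(\sigma-1)\Delta/3\le\frac12(\sigma-1)^2+\Delta/9$. For $Q\ge21$ we have $(Q-5.82)/3-4.82-\frac19>\frac18$. Hence
$$D+2Q\tau\ge2Q-1+\tfrac12(\sigma-1)^2+\tfrac18\Delta.\tag{6}$$
Since $D\le2Q-1+\tau$, it follows that $\Delta=O(\tau)$, and that $\sigma$ and $\|W\|$ are both $1+O(\sqrt\tau)$.

A large base $S^y$ has at least $\theta_yK$ vertices outside $W$. By Claim 2, we may add $\theta_y(\theta_y-\Delta/3)$ to the right side of (6). So $\theta_y=O(\sqrt\tau)$ for every base, large or not. As $\alpha\le\sigma$, (4) now gives $c_W(y)\ge1-O(\sqrt\tau)$ for all $y\notin W$.

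Finally, the chain $\emptyset\subseteq W\subseteq U$ gives
$$D\ge\sigma^2+\frac1K\sum_{y\notin W}\big(2c_W(y)+c_{U\setminus W}(y)\big)\ge2Q-1-O(\sqrt\tau)+\frac1K\sum_{y\notin W}c_{U\setminus W}(y).$$
By Fact 3(i), only $O(\sqrt\tau)K^2$ pairs outside $W$ are not free. Any transversal $P\subseteq S$ has $\|W\setminus P\|=O(\sqrt\tau)$, and so has the required property. ■

**Lemma 8** *Let $\tau>0$ and let $n$ be large. To each closed graph $G$ one can assign a partition $I_0,I_1,\dots,I_K$ of $[n]$, with $|I_0|\le\tau n$ and $|I_1|=\dots=|I_K|=m$, and a $\tau$-template with $K$ columns, so that the following hold.*

*(i) Let $((i,a),(j,b))$ be free, and let $J\subseteq I_i$ and $J'\subseteq I_j$ have size at least $\tau m$. Then $G$ has both an edge and a non-edge between $J\times\{a\}$ and $J'\times\{b\}$.*

*(ii) For every $D_0$, at most $2^{(Q^2-D_0+\tau/2)n^2/2}$ graphs are assigned templates of deficit at least $D_0$.*

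**Proof:** Let $r=2^{Q^2}$. Take $\eta$ sufficiently small in terms of $\tau$ and $Q$, and then $\varepsilon$ sufficiently small in terms of $\eta$. Let $G_{vw}$ be the adjacency matrix from $V_v$ to $V_w$, and give each pair $v<w$ the color $G_{vw}$.

Apply Fact 2, with $\lceil1/\eta\rceil$ intervals of nearly equal length as the parts. Move to $I_0$ each class that lies in more than $\sqrt\varepsilon K$ irregular pairs, and renumber. Then $|I_0|\le3\sqrt\varepsilon\,n$.

Call $(i,j)$ *void* if the two classes lie in the same interval or form an irregular pair. Each $i$ is void with at most $3\eta K$ indices $j$. For a void pair, let $\mathcal R_{ij}$ contain only the all-ones matrix. Otherwise let it consist of the matrices that equal $G_{vw}$ for at least $\eta m^2$ pairs $(v,w)\in I_i\times I_j$.

In a non-void pair, one class entirely precedes the other. So, by regularity, every $R\in\mathcal R_{ij}$ occurs between any two subsets of $I_i$ and $I_j$ of size at least $\varepsilon m$. This proves (i).

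We next find a base for a free pair $x=(k,a)$, $y=(l,b)$. Let $i$ be void with neither $k$ nor $l$. Call $(v,w)\in I_k\times I_l$ *typical for $i$* if, for all $R\in\mathcal R_{ki}$ and $R'\in\mathcal R_{li}$, at least $\eta^2m/4$ positions $z\in I_i$ have $G_{vz}=R$ and $G_{wz}=R'$.

Fix $R$ and $R'$. By regularity, all but $\varepsilon m$ choices of $v$ have $G_{vz}=R$ for at least $\eta m/2$ positions $z\in I_i$. For each such $v$, all but $\varepsilon m$ choices of $w$ have $G_{wz}=R'$ on at least a fraction $\eta/2$ of these positions. So at most $2r^2\varepsilon m^2$ pairs are atypical for $i$.

At least $\eta m^2$ pairs $(v,w)\in I_k\times I_l$ have $(v,a)$ adjacent to $(w,b)$. By averaging, one of them is atypical for at most $\eta K$ indices $i$. Take an $n$-clique $H$ through this edge, and put
$$S=\{(i,d):(z,d)\in H\text{ for at least }\varepsilon m\text{ positions }z\in I_i\}.$$
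This set meets every column. Let $(i,d),(j,d')\in S$ with $(i,j)$ not void. Each $R\in\mathcal R_{ij}$ occurs between two positions where $H$ has states $d$ and $d'$, so $R(d,d')=1$. Hence all pairs in $S$ are forced.

Let $(v,w)$ be typical for $i$, and take $R\in\mathcal R_{ki}$ and $R'\in\mathcal R_{li}$. Among the corresponding positions $z$, the clique $H$ has a single state $d$ on at least $\eta^2m/(4Q)\ge\varepsilon m$. Then $(i,d)\in S$ and $R(a,d)=R'(b,d)=1$. Thus (3) fails for at most $7\eta K\le\tau K$ indices, and $S$ is a base.

For (ii), there are $2^{O_\tau(n)}$ choices of partition and template. Only $O(\eta)n^2$ pairs of positions meet $I_0$, lie in a void pair, or carry a matrix outside their set $\mathcal R_{ij}$. These pairs and their matrices can be chosen in $2^{O(\eta\log(1/\eta))n^2}$ ways. The other matrices can be chosen in at most $\prod_{i<j}|\mathcal R_{ij}|^{m^2}\le2^{(Q^2-D)n^2/2}$ ways. ■

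Call a closed graph *$\gamma$-mixed* if it has a transversal $\Omega$ with the following property. Between any two sets, possibly overlapping, of at least $\gamma n$ vertices outside $\Omega$, there is an edge and also a pair of distinct non-adjacent vertices. In particular, every clique has fewer than $\gamma n$ vertices outside $\Omega$.

**Lemma 9** *For $Q\ge21$ and fixed $\gamma>0$, only $o(M(n))$ closed graphs are not $\gamma$-mixed.*

**Proof:** Apply Lemma 8 with $\tau$ sufficiently small in terms of $\gamma$. The graphs with $D>2Q-1+\tau$ number at most $2^{((Q-1)^2-\tau/2)n^2/2}=o(M(n))$.

For any other graph take $P$ from Lemma 7. Let $\Omega$ be a transversal that contains the *cell* $I_i\times\{a\}$ for each $(i,a)\in P$.

Consider a set of at least $\gamma n$ vertices outside $\Omega$. At most $2Q\tau n\le\gamma n/2$ of them lie over $I_0$, or in cells where the set has fewer than $\tau m$ vertices. So the set has at least $\tau m$ vertices in each of at least $\gamma K/2$ cells, all indexed outside $P$. Two such sets give at least $\gamma^2K^2/4$ pairs of cells. One of these pairs is free by Lemma 7, and Lemma 8(i) applies. ■

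**Proof of Theorem 2.** By Lemma 6, it remains to show that $N(n)\le(1+o(1))M(n)$. Let $\gamma$ be sufficiently small in terms of $Q$, and fix a transversal $\Omega$ for each $\gamma$-mixed graph $G$.

Let $J=\{i,j\}$ be a pair of columns. The *pattern* of a vertex $y$ outside these columns is $(\Gamma_i(y),\Gamma_j(y))$. A pattern is *frequent* if at least $\gamma n$ vertices outside $\Omega$ have it.

Any two frequent patterns, equal or not, occur at the two ends of an edge. That edge lies in an $n$-clique, so the patterns meet in both coordinates. Hence there are at most $4^{Q-1}$ frequent patterns. Equality holds only if they form a product of two maximal families. In that case we call $J$ *full*.

**Claim 1:** For some $\kappa>0$ and all large $n$, at most $N(n-2)\,2^{(2(Q-1)^2-\kappa)n}$ of the $\gamma$-mixed graphs have a pair that is not full.

*Proof:* Let $h=2^{O(\gamma\log(1/\gamma))n}$ bound the number of vertex sets of size less than $\gamma n$. We specify $G$ in steps.

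1. Choose $J$, the edges inside $J$, and the closed graph $G-J$. There are at most $n^22^{Q^2}N(n-2)$ ways.
2. Choose $\Omega$ outside $J$. Since $G$ has an edge, $G-J$ has an $(n-2)$-clique. The lexicographically first one differs from $\Omega$ in fewer than $\gamma n$ columns, so there are at most $h$ ways.
3. Choose the edges from $J$ to this part of $\Omega$. A vertex of $J$ is isolated or lies in an $n$-clique. In the latter case it misses fewer than $\gamma n$ of these vertices. So there are at most $(h+1)^{2Q}$ ways.
4. Choose which patterns are frequent, and which vertices outside $\Omega$ have each infrequent pattern. There are at most $(2h)^{4^Q}$ ways.
5. Choose a frequent pattern for each remaining vertex. There are at most $(4^{Q-1}-1)^{(Q-1)n}$ ways.

The last number is smaller than $2^{2(Q-1)^2n}$ by an exponential factor that does not depend on $\gamma$. For small $\gamma$ this outweighs the powers of $h$. ■

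**Claim 2:** If every pair is full, then $G\in\mathcal G(\mathbf F)$ for some profile $\mathbf F$.

*Proof:* Each pair containing $i$ yields a maximal family on $V_i$. Every member of such a family equals $\Gamma_i(y)$ for at least $\gamma n$ vertices $y$ outside $\Omega\cup V_i$. As above, any two of these sets meet. By maximality the families coincide. Call the common family $\mathcal F_i$.

To verify (a), let $w\in V_j$ with $j\ne i$, and let $A\in\mathcal F_i$. The pattern $(A,V_j)$ is frequent, so some neighbor $y$ of $w$ has $\Gamma_i(y)=A$. An $n$-clique through $yw$ shows that $\Gamma_i(w)$ meets $A$. This holds for every $A\in\mathcal F_i$, so $\Gamma_i(w)\in\mathcal F_i$.

To verify (b), let $x\in C_i$ and $x'\in C_j$. Take a minimal $A\in\mathcal F_i$ containing $x$. The complement $B$ of $A\setminus\{x\}$ in $V_i$ belongs to $\mathcal F_i$, and $A\cap B=\{x\}$. Choose $A',B'\in\mathcal F_j$ in the same way for $x'$. The frequent patterns $(A,A')$ and $(B,B')$ occur at the ends of an edge. An $n$-clique through that edge must contain $x$ and $x'$, so these two are adjacent. ■

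Lemma 9 and the two claims give
$$N(n)\le(1+o(1))M(n)+N(n-2)\,2^{(2(Q-1)^2-\kappa)n}.$$
Appending two stars to a profile shows that $M(n)\ge2^{(Q-1)^2(2n-3)}M(n-2)$. So the ratio $\rho_n=N(n)/M(n)$ satisfies $\rho_n\le1+o(1)+O(2^{-\kappa n})\rho_{n-2}$. The ratio is therefore bounded, and then $\rho_n\le1+o(1)$. ■

### 6.2 Proofs of Section 4

**Proof of Theorem 3.** We may assume $g(n)\le\log\log n$. Consider the profiles that consist of stars and of a number of majorities in the stated range. By (2) and the proof of Lemma 6, $(1-o(1))F(n)$ graphs display one of them. By Theorem 2, these are almost all closed graphs. A column that displays a majority has no wildcard, because the members of a majority have no common element. This proves parts 1 and 2.

For part 3, take a random member of $\mathcal G(\mathbf F)$ for such a profile, and let $V_i$ be a majority column. Choose one non-core vertex in each star column, and group these vertices into at least $n/4$ disjoint triples.

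Independently for each triple, with probability $2^{-3}2^{-3(Q-1)}$ it is a triangle whose sets $\Gamma_i$ are the three two-element subsets of $C_i$, in a prescribed order. So some triple has this property with probability $1-o(1)$. A maximal clique containing that triangle is a fixed point that misses $V_i$. ■

### 6.3 Proofs of Section 5

**Proof of Theorem 4.** Lemma 6 gives (1) and the lower bound. At most $Q^n2^{(Q-1)^2\binom n2}$ graphs have a wildcard in every column, which gives the last assertion.

For the upper bound, take any $\tau$-template. Let $u$ minimize $c(u)$, and put $\delta=c(u)$. Let $W$ be the set of $y$ for which $(u,y)$ is not free, so that $\|W\|\le\delta$. Let $W'$ be the union of $W$ and one base $S^y$ for each free pair $(u,y)$. We use the chain $\emptyset\subseteq W\subseteq W'\subseteq U$.

A singleton $S^y_i$ that satisfies (3) lies in $W$. So a vertex of $S^y\setminus W$ contributes at least $\|S^y\cap W\|+\|S^y\|\ge2-\tau$. A vertex $y\notin W'$ contributes at least $c_{S^y}(y)+c(u)\ge2-2\tau$, by Fact 3(ii).

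Hence $D\ge2(Q-\delta)-2Q\tau$. Together with $D\ge Q\delta$, this gives $D\ge2Q^2/(Q+2)-2Q\tau$. Apply Lemma 8(ii) and let $\tau\to0$. ■

## 7 Conclusions

For fixed $Q\ge21$, the $Q$-state INN and WM lose asymptotically $2Q-1$ bits per pair of positions, as the wildcard construction does. A typical instance departs from that construction in about $\frac14\log n$ positions, and these add about $\frac18\log^2n$ bits to the capacity. The Boolean case shows no such effect because every maximal intersecting family on two points is a star.

We conjecture that Theorems 2 and 3 also hold for $3\le Q\le20$. It would suffice to prove Lemma 7 for these values, since every other step works for all $Q\ge3$. It is also open how fast $Q$ may grow with $n$ before the formula fails.
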